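\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\noindent}

\title{Anscombe's Model with an Arbitrary Joint Prior\\ for Effect and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anscombe's model asks when a comparison of two treatments should be stopped so as to maximise the total response of a patient population. For a symmetric prior and a fixed horizon, Jobj\"ornsson and Christensen showed that an integral equation has the optimal boundary as its only continuous solution, provided that a continuous optimal boundary exists and solves it. We remove these hypotheses. The effect, the horizon and the number of patients treated outside the trial may have any joint prior with finite expected stakes. There are always two optimal boundaries. They can jump, we determine the jumps exactly, and we characterise the boundaries by a pair of integral equations. Under independence or symmetry there are no jumps, and uniqueness holds among all admissible measurable pairs.

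Two refinements follow. For a fixed horizon and every prior, the boundaries are real analytic in the square root of the remaining time, up to and including the horizon. For large horizons, fixed or random, we find the exact asymptotics of the optimal nominal significance level. This extends the law of Chernoff and Petkau beyond normal priors.
\end{abstract}

\section{Introduction}

Anscombe \cite{An} proposed to judge a clinical trial by the total response of all patients affected by it. Treatments $A$ and $B$ are given in equal numbers until the trial stops, and everyone else up to the patient horizon $N$ receives the selected treatment. Jobj\"ornsson and Christensen \cite{JC} reduced the continuous-time problem with a general prior to optimal stopping of a Brownian motion. Their Theorem~2.3 characterises the solution when the horizon is fixed and the prior is symmetric. It \emph{assumes} that there is a continuous optimal boundary satisfying a certain integral equation, and concludes that there is no other continuous solution. They also consider an independent random horizon, and a model in which $q$ patients receive $B$ outside the trial for each patient inside it. A horizon that depends on the effect, and a random $q$, are left as topics for further research \cite[Sections 8.3.2 and 8.4]{JC}.

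This paper proves an unconditional form of that theorem, in a model containing all these variants (Theorems \ref{th:structure} and \ref{th:unique}). Continuity turns out to be automatic in the setting of \cite{JC}, but it can fail when the horizon depends on the effect. For a fixed horizon we strengthen continuity to analyticity, with a convergent expansion at the terminal time (Theorem \ref{th:analytic}). Finally, \cite[Theorem 6.2]{JC} describes the early part of the boundary for normal priors, by matching terms in an assumed expansion. We prove that law and determine its form for non-normal priors and dependent horizons (Theorem \ref{th:level}).

The model is as follows. Given the effect $\mu$, the accumulated response difference $(S_t)$ is a Brownian motion with drift $\mu$ and, after a change of units, volatility one. Its expectation is written $\E^\mu$. The horizon $N>0$ and the ratio $q\ge0$ are not known in advance, and are independent of $S$ given $\mu$. A rule consists of a stopping time $\tau\le\infty$ for $S$ and a decision $D$ made at time $\tau$, where $D=1$ selects $A$ and $D=-1$ selects $B$. Put
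\[
a_+=1+2q,\qquad a_-=1,\qquad a=a_++a_- .
\]
Given $(\mu,N,q)$, the expected utility is
\begin{equation}\label{eq:utility}
\mu\E^\mu\big[(1+q)(N-\tau)^+D-q(\tau\wedge N)\big]
=\mu\E^\mu\big[Da_D(N-\tau)^+\big]-\mu qN .
\end{equation}
The last term does not depend on the rule and is dropped.

Section \ref{sec:general} treats general joint priors, Section \ref{sec:fixed} a fixed horizon, and Section \ref{sec:asym} large horizons. Section \ref{sec:disc} discusses consequences and limitations. The longer proofs are in the appendices.

\subsection{Related literature}

Chernoff and Petkau \cite{CP} computed the optimal rule for normal priors and gave asymptotic expansions of its boundary. These follow similar work on a one-armed problem by Chernoff and Ray \cite{CR}. Lai, Levin, Robbins and Siegmund \cite{LLRS} showed that several explicit rules have asymptotically optimal risk. The closest work with arbitrary priors is that of Ekstr\"om and Vaicenavicius \cite{EV}, who test the sign of a drift with a constant sampling cost. They obtain continuous boundaries, monotone in the posterior probability, and integral equations for them.

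For more general stopping problems, continuity, Lipschitz continuity and continuous differentiability of the boundary are studied in \cite{DA}, \cite{DS} and \cite{DL}. Campbell and Engelund \cite{CE} recently obtained $C^1$ boundaries before the horizon, and a characterising integral equation, for a class of symmetric inference problems with smooth data. In our model the reward has a kink along a moving curve, and the running cost may be discontinuous in time. Analyticity at positive times for the Stefan problem is due to Friedman \cite{Fr76}. Christensen and Fischer \cite{CF} found the leading term of the boundary at the terminal time for a class of Brownian stopping problems, and observed that it is universal.

Several of our tools are known. The passage through Sobolev regularity is as in \cite{JLL}. The quadratic barrier is the usual non-degeneracy argument for obstacle problems \cite{Ca}, and the use of the spatial derivative to exclude jumps follows \cite{DA}. The four-step scheme for uniqueness comes from \cite{PP,Pe} and is also used in \cite{JC}. Its first step needs the process to hit the candidate boundary, so for measurable candidates we replace it by a maximum principle in two space variables. The analyticity proof combines the classical reduction to a Volterra equation \cite[Chapter 8]{Fr64} with Angenent's device \cite{Ang} of applying the implicit function theorem to a scaling parameter. Appendix \ref{app:level} uses a variant of Wald's information bound for expected sample sizes \cite{Wa}.

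\section{Bayesian formulation with a general joint prior}\label{sec:general}

Let $\Pi$ be a prior for $(\mu,N,q)$. We call it \emph{integrable} if the expected stakes $\int a|\mu|N\dd\Pi$ are finite. We assume only that
\begin{equation}\label{eq:int}
\int a|\mu|Ne^{-\epsilon\mu^2}\dd\Pi<\infty\qquad\text{for every }\epsilon>0 .
\end{equation}
This also admits improper priors, such as a flat prior for $\mu$, for which the problem is considered from positive times onwards. If $\mu$ has only one sign, it is optimal to stop at once. We exclude this case, so that
\[
T=\sup\{t\ge0:\ \Pi(\mu>0,N>t)>0\text{ and }\Pi(\mu<0,N>t)>0\}\in(0,\infty].
\]
The proofs use only that $a_+$ and $a_-$ are positive. Statements about the lower boundary therefore follow from those about the upper one by changing the signs of $\mu$ and $S$ and exchanging $a_+$ and $a_-$.

For $t>0$ let $\ell_\mu(t,y)=e^{\mu y-\mu^2t/2}$ and define
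\begin{align*}
h_\pm&=\int a_\pm\mu\,\I(N>t)\,\ell_\mu\dd\Pi, &
F_\pm&=\int a_\pm\mu\,(N-t)^+\ell_\mu\dd\Pi,\\
\bar h&=\int a|\mu|\,\I(N>t)\,\ell_\mu\dd\Pi, &
R_\pm&=\int_{\{\pm\mu>0\}} a|\mu|\,(N-t)^+\ell_\mu\dd\Pi .
\end{align*}
These functions are locally bounded, by \eqref{eq:int} and $\I(N>t)\le N/t$. Let $\E_{(t,y)}$ refer to a driftless Brownian motion with $S_t=y$, and put
\[
\LL=\partial_t+\tfrac12\partial_{yy},\qquad \PP f(t,y)=\int_t^\infty\E_{(t,y)}[f(u,S_u)]\dd u .
\]
Then $F_\pm=\PP h_\pm$ and $R_++R_-=\PP\bar h$. The reward for stopping is $G=\max(F_+,-F_-)$, and the best decision is the sign of $F_++F_-$. Indeed, Girsanov's theorem gives, as in \cite{JC},
\begin{equation}\label{eq:V}
V(t,y):=\sup_{(\tau,D)}\int\mu\ell_\mu(t,y)\,\E^\mu\big[Da_D(N-t-\tau)^+\big]\dd\Pi
=\sup_{\rho\ge t}\E_{(t,y)}[G(\rho,S_\rho)] .
\end{equation}
Here $(\tau,D)$ is based on the increments after time $t$, and the reward at time $\infty$ is zero. The integrals in \eqref{eq:V} are locally Lipschitz in $(t,y)$, uniformly in the rule, so $V$ is locally Lipschitz.

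We use two standard facts.
\begin{itemize}
\item[(F1)] If a reward process is continuous on $[t,\infty]$ and of class (D), its Snell envelope is a supermartingale. It is a martingale up to the first time it meets the reward, and that time is optimal \cite{EK}.
\item[(F2)] If $v$ is continuous and the distribution $\LL v$ is a locally bounded function, then $v\in W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$ and $v_y$ is continuous \cite{LSU}. It\^o's formula holds for such $v$ \cite[Section 2.10]{Kr}, and $\LL v=0$ almost everywhere on $\{v=0\}$.
\end{itemize}
Fact (F1) applies, with Snell envelope $V(u,S_u)$, because $|G|$ and $|V|$ are bounded by $\PP\bar h$, and $\PP\bar h(u,S_u)$ is of class (D) and tends to zero.

\subsection{The two boundaries}

The process $G(u,S_u)+\int_t^u\bar h(v,S_v)\dd v$ is the maximum of two submartingales. Comparing any $\rho$ with $\rho\vee u$ therefore gives the second inequality in
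\begin{equation}\label{eq:LS}
0\le V(t,y)-\E_{(t,y)}[V(u,S_u)]\le\E_{(t,y)}\int_t^u\bar h(v,S_v)\dd v .
\end{equation}
Letting $u\downarrow t$ shows that $f:=-\LL V$ satisfies $0\le f\le\bar h$ as a distribution. By (F1) and (F2), $V_y$ is continuous and
\begin{equation}\label{eq:rep}
V=\PP f,\qquad f=h_+\I(V=F_+)-h_-\I(V=-F_-)\quad\text{a.e.}
\end{equation}

Let $w_+=V-F_+$ and $w_-=V+F_-$. Writing $s=(N-t)^+$, we get from \eqref{eq:V}
\begin{equation}\label{eq:w}
w_+(t,y)=\sup_{(\tau,D)}\int(-\mu)\ell_\mu(t,y)\,\E^\mu[Q]\dd\Pi,\qquad
Q=a_+(\tau\wedge s)+a(s-\tau)^+\I(D=-1).
\end{equation}
Since $0\le Q\le as$, the function $w_+$ is non-increasing in $y$ and $0\le w_+\le R_-$. Likewise $w_-$ is non-decreasing in $y$ and $0\le w_-\le R_+$. For $t\ge T$ one of $R_\pm$ vanishes, so $V=G$. For $0<t<T$ define
\[
b_+(t)=\inf\{y:w_+(t,y)=0\},\qquad b_-(t)=\sup\{y:w_-(t,y)=0\}.
\]
The continuation region is $\{b_-(t)<y<b_+(t)\}$, and $b_+$ is lower semicontinuous.

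For $0<t<T$, each of $h_+$, $h_-$ and $F_++F_-$ has a positive derivative in $y$ and maps $\R$ onto $\R$. Denote their zeros by $\gamma_+(t)$, $\gamma_-(t)$ and $\gamma_0(t)$. The functions $h_\pm$ are c\`adl\`ag in $t$, locally uniformly in $y$. Hence $\gamma_\pm$ are c\`adl\`ag, while $\gamma_0$ is continuous.

The function $V(t,\cdot)\ge G(t,\cdot)$ is differentiable, so it cannot touch $G(t,\cdot)$ at the convex kink $\gamma_0(t)$. Also, if $h_+(t,y)<0$, then waiting until the exit from a small rectangle before selecting $A$ is strictly better than selecting $A$ now. Thus
\begin{equation}\label{eq:order}
b_-<\gamma_0<b_+,\qquad b_+\ge\gamma_+,\qquad b_-\le\gamma_- .
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $0<t<t'\le T$ with $t'<\infty$. Suppose that the rectangle $[t,t')\times[y-d,y+d]$ lies above the graph of $\gamma_0$ and that $h_+\ge2m>0$ on it. If $w_+(u,z)\le m\{(z-y)^2+u-t\}$ on its sides $|z-y|=d$ and $u=t'$, then $b_+(t)\le y$.
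\end{lemma}

\begin{proof}
On the part of the rectangle where $w_+>0$ we have $\LL w_+=h_+\ge2m$. Hence $w_+(u,S_u)-m\{(S_u-y)^2+u-t\}$ is a submartingale until the process leaves that part. It is non-positive at the exit time, so $w_+(t,y)\le0$.
\end{proof}

As $y\to\infty$ we have $h_+\to\infty$ and $w_+\le R_-\to0$, uniformly on compact subintervals of $(0,T)$. The lemma therefore shows that $b_+$ is finite.

\subsection{Continuity and jumps}

Fix $t_0\in(0,T)$, $y_1>b_+(t_0)$ and $d>0$. Suppose that $h_+(\cdot,y_1)\ge2m>0$ on an open interval $J$ with endpoint $t_0$. After shrinking $J$, we have $w_+(\cdot,y_1)\le md^2$ and $\gamma_0<y_1$ on $J$. By Lemma \ref{lem:barrier} and monotonicity in $y$,
\begin{equation}\label{eq:persist}
b_+(t')\le y\ \Longrightarrow\ b_+(t)\le y+d
\qquad(y\ge y_1,\ t\in J,\ t'\in\bar J,\ t<t').
\end{equation}

First let $J$ lie to the left of $t_0$. Any $y_1>\max\{b_+(t_0),\gamma_+(t_0-)\}$ is allowed. Taking $t'=t_0$ in \eqref{eq:persist} shows that $\limsup_{t\uparrow t_0}b_+(t)$ is at most this maximum. Lower semicontinuity and \eqref{eq:order} show that the lower limit is at least as large.

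Next let $J$ lie to the right of $t_0$. By \eqref{eq:order}, any $y_1>b_+(t_0)$ is allowed. Suppose that $\limsup_{t\downarrow t_0}b_+(t)>y_1+2d$. Then \eqref{eq:persist} forces $b_+>y_1+d$ throughout $J$, so $J\times(y_1,y_1+d)$ lies in the continuation region. There $v=\partial_yw_+\le0$ satisfies $\LL v=\partial_yh_+$, which is bounded away from zero. Dynkin's formula and the continuity of $v$ give $v(t_0,y_1+d/2)<0$. This is impossible, as $w_+(t_0,\cdot)$ vanishes on $[y_1,\infty)$. Hence $b_+$ is right-continuous.

It remains to start the trial at time zero when $\Pi$ is integrable. In that case $F_\pm(u,S_u)+\int_0^uh_\pm(v,S_v)\dd v$ are uniformly integrable Brownian martingales. So the reward process is continuous and of class (D) on $[0,\infty]$. By \eqref{eq:LS}, the expected reward of the first exit from the continuation region after time $\epsilon$ tends to $V(0,0)$ as $\epsilon\downarrow0$. These exit times decrease to the time $\tau^*$ below. This establishes the following theorem.

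\begin{theorem}\label{th:structure}
For every joint prior that satisfies \eqref{eq:int} and gives mass to both signs of $\mu$, the continuation region at positive times is $\{0<t<T,\ b_-(t)<y<b_+(t)\}$. The boundaries are finite and c\`adl\`ag, satisfy \eqref{eq:order}, and obey
\begin{equation}\label{eq:jump}
b_+(t-)=\max\{b_+(t),\gamma_+(t-)\},\qquad b_-(t-)=\min\{b_-(t),\gamma_-(t-)\}.
\end{equation}
If the prior is integrable, then $\tau^*=\inf\{t\in(0,T):S_t\notin(b_-(t),b_+(t))\}\wedge T$ is optimal.
\end{theorem}

By \eqref{eq:order} and \eqref{eq:jump}, the boundaries are continuous wherever $\gamma_\pm$ are. So they are continuous if $N$ is independent of $(\mu,q)$, if $(N,q)$ is independent of $\mu$, if $N$ has no atoms in $(0,T)$, or if $\Pi$ is invariant under $\mu\mapsto-\mu$. In general they are not.

\begin{example}\label{ex:jump}
Let $q=0$, and give the points $(\mu,N)=(1,2),(-1,2),(-1,1)$ weights proportional to $1,1,K$. Thus a successor drug can arrive early only if $A$ is inferior. The boundaries on $[1,2)$ do not depend on $K$, whereas $\gamma_+(1-)=\frac12\ln(1+K)$. For large $K$, the boundary $b_+$ jumps down from $\frac12\ln(1+K)$ at time $1$.
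\end{example}

\subsection{The integral equations}

Call a pair $c=(c_-,c_+)$ of real Borel functions on $(0,T)$ \emph{admissible} if $c_-\le\min(\gamma_-,\gamma_0)$ and $c_+\ge\max(\gamma_+,\gamma_0)$. For such a pair let
\[
U^c(t,y)=\int_t^T\E_{(t,y)}\big[h_+(u,S_u)\I(S_u\ge c_+(u))-h_-(u,S_u)\I(S_u\le c_-(u))\big]\dd u
+\E_{(t,y)}[G(T,S_T)].
\]
The last term is zero unless $\Pi(\mu\ne0,N>T)>0$. By \eqref{eq:rep} we have $U^b=V$, so $b=(b_-,b_+)$ is an admissible solution of
\begin{equation}\label{eq:IE}
F_+(t,c_+(t))=U^c(t,c_+(t)),\qquad -F_-(t,c_-(t))=U^c(t,c_-(t)),\qquad 0<t<T.
\end{equation}

\begin{theorem}\label{th:unique}
Let $\Pi$ be as in Theorem \ref{th:structure}.
\begin{itemize}
\item[(a)] The pair $b$ is the unique solution of \eqref{eq:IE} among admissible c\`adl\`ag pairs with only inward jumps, meaning that $c_+(t)\le c_+(t-)$ and $c_-(t)\ge c_-(t-)$.
\item[(b)] Suppose that $(N,q)$ is independent of $\mu$, or that $\Pi$ is invariant under $\mu\mapsto-\mu$. Then $b$ is continuous, and every admissible Borel pair that satisfies \eqref{eq:IE} for almost every $t$ equals $b$ almost everywhere.
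\end{itemize}
\end{theorem}

Appendix \ref{app:unique} contains the proof. For $N=1$, $q=0$ and a symmetric prior, the system for a pair $(-c,c)$ is equation (2.11) of \cite{JC}, and admissibility means $c\ge0$. So the hypothesis of their Theorem 2.3 always holds on $(0,1)$, and its conclusion extends to measurable boundaries. Null sets cannot be avoided in (b), since raising $b_+$ on a null set produces another solution. In Example \ref{ex:jump} with large $K$, part (a) shows that there is no admissible continuous solution at all.

\section{A fixed horizon}\label{sec:fixed}

Now let $N$ and $q$ be constants. By the standardisation in \cite[Section 2.1]{JC} we may take $N=1$. If $\nu$ is the prior for $\mu$ and $h=\int\mu\ell_\mu\dd\nu$, then $h_\pm=a_\pm h$ and $F_\pm=a_\pm(1-t)h$ for $t<1$. The three zero curves coincide with the zero $\gamma(t)$ of $h(t,\cdot)$, which is analytic for $t>0$.

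\begin{theorem}\label{th:analytic}
For every $q\ge0$ and every prior $\nu$ that satisfies \eqref{eq:int} and gives mass to both signs,
\[
b_\pm(t)=\gamma(1)+\sqrt{1-t}\;g_\pm\big(\sqrt{1-t}\big),\qquad 0<t<1,
\]
where $g_\pm$ are real analytic on an open interval containing $[0,1)$. In particular, near $t=1$ the boundaries are convergent power series in $\sqrt{1-t}$. The leading coefficients $\alpha_\pm=g_\pm(0)$ do not depend on $\nu$. They form the unique solution with $\alpha_-<0<\alpha_+$ of
\begin{equation}\label{eq:alpha}
\frac{a_+\alpha_+^3}{\phi(\alpha_+)}=\frac{a_-|\alpha_-|^3}{\phi(\alpha_-)}
=\frac{a_+(1-\alpha_+^2)+a_-(1-\alpha_-^2)}{\Phi(\alpha_+)-\Phi(\alpha_-)},
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function.
\end{theorem}

The proof is in Appendix \ref{app:analytic}. For $q=0$, equation \eqref{eq:alpha} gives $\alpha_+=-\alpha_-\approx0.7642$, the constant found for normal priors in \cite{CP}.

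\section{Asymptotic results for a large horizon}\label{sec:asym}

Fix a joint prior for $(\mu,M,q)$ that satisfies \eqref{eq:int} with $M$ in place of $N$, and let the horizon be $N=nM$. We make further assumptions only on a set $0<|\mu|<\mu_0$. There $\mu$ has a density $\pi$, and $\E[a(M+M^{-\epsilon_0})\mid\mu]$ is bounded for some $\epsilon_0>0$. Moreover, for some $\kappa>-1$ and positive constants $\pi_\pm,\bar a_\pm,\bar m_\pm$,
\begin{equation}\label{eq:local}
\pi(\mu)\sim\pi_\pm|\mu|^\kappa,\qquad \E[a_\pm\mid\mu]\to\bar a_\pm,\qquad
\E[(1+q)M\mid\mu]\to\bar m_\pm\qquad(\mu\to0\pm).
\end{equation}
An atom at $\mu=0$ is allowed.

\begin{theorem}\label{th:level}
Under these assumptions, let $n\to\infty$ with $t/n\to0$ and $t/\ln n\to\infty$. The nominal significance levels of the optimal boundaries satisfy
\begin{equation}\label{eq:level}
1-\Phi\Big(\pm\frac{b_\pm(t)}{\sqrt t}\Big)\sim
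\frac{\bar a_\pm\pi_\pm}{\bar m_\mp\pi_\mp}\;\frac{\big(2\ln(n/t)\big)^\kappa}{\Gamma(2+\kappa)}\;\frac tn .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:level}. Suppose that $N$ and $q$ are fixed and that the prior density is continuous and positive at zero. Then the upper and lower levels are asymptotic to
\[
\frac{1+2q}{1+q}\,\frac tN\qquad\text{and}\qquad\frac1{1+q}\,\frac tN .
\]
For the flat prior, $b_+(t)/\sqrt t$ depends only on $t/N$. It equals $c_q^+(s)/\sqrt{-s}$ at $s=-N/t$, where $c_q^+$ is the standardised boundary for normal priors in \cite{JC}. Taking $N=t^2$ gives
\[
1-\Phi\big(c_q^+(s)/\sqrt{-s}\big)\sim\frac{1+2q}{1+q}\,\frac1{|s|},\qquad s\to-\infty,
\]
which proves \cite[Theorem 6.2]{JC} without assuming the form of an expansion.

The condition $t/\ln n\to\infty$ cannot be dropped. The prior $\mathcal N(0,1/n_0)$ is the flat prior with time shifted by $n_0$. For this prior, with $M=1$, fixed $q$ and $(\ln n)/t\to L$, the last display shows that the ratio of the two sides of \eqref{eq:level} tends to $e^{-n_0L}$.

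\section{Discussion}\label{sec:disc}

\subsection{Consequences for trial design}

A significance level proportional to the sampled fraction of the population is used as a regulatory benchmark in \cite[Section 8.2]{JC}. Theorem \ref{th:level} shows that this benchmark does not rest on a normal prior. It also identifies the population size to use when the horizon is uncertain. For accepting $A$, this is $n\bar m_-$, the expected total number of patients given that $A$ is slightly inferior. A density that vanishes or blows up like a power at zero changes the level by a power of $\ln(n/t)$.

\subsection{Limitations and further research}

For priors outside Theorem \ref{th:unique}(b), we prove uniqueness only among pairs with inward jumps. We do not know whether it always holds among measurable pairs. Analyticity is proved only for constant $N$ and $q$. The limit $q=\infty$ and the error of the continuous-time approximation are not treated.

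\appendix

\section{Proof of Theorem \ref{th:unique}}\label{app:unique}

Let $c$ be a solution of the kind described in (a) or (b). Put $f^c=h_+\I(y\ge c_+)-h_-\I(y\le c_-)$ for $t<T$, and $f^c=f$ for $t\ge T$. Then $0\le f^c\le\bar h$ and $U:=U^c=\PP f^c$. Both $\PP f^c$ and $\PP(\bar h-f^c)$ are lower semicontinuous by Fatou's lemma, and their sum is continuous. So $U$ is continuous and (F2) applies to it. For any $v$ with $|v|\le2\bar h$ and any stopping time $\rho\ge t$,
\begin{equation}\label{eq:markov}
\PP v(t,y)=\E_{(t,y)}\Big[\PP v(\rho,S_\rho)\I(\rho<\infty)+\int_t^\rho v(u,S_u)\dd u\Big].
\end{equation}

\step{Step 1 (for almost every $t$, $U(t,y)\le G(t,y)$ if $y\notin(c_-(t),c_+(t))$):}
Let $e=f^c-h_+$ and $w=U-F_+=\PP e$. By reflection it suffices to show that $w(t,y)\le0$ for $y\ge c_+(t)$.

\emph{Case (a).} Start at $y>c_+(t)$ and let $\rho=\inf\{u\ge t:S_u\le c_+(u)\}\wedge T$. Before $\rho$ we have $e(u,S_u)=0$. If $\rho<T$, then $c_+(\rho)\ge S_\rho\ge c_+(\rho-)\ge c_+(\rho)$, so $w(\rho,S_\rho)=0$ by \eqref{eq:IE}. If $\rho=T<\infty$, the path has stayed above $\gamma_0$. Then $F_++F_-\ge0$ at $(T,S_T)$, and $w=G-F_+=0$ there. Thus $w(t,y)=0$ by \eqref{eq:markov}.

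\emph{Case (b).} Now $h_\pm$ and $F_\pm$ have a common continuous zero curve $\gamma$, and $\Pi(\mu\ne0,N>T)=0$. Since $w(t,c_+(t))=0$ for almost every $t$, it is enough to prove that
\begin{equation}\label{eq:mono}
w(t,y_2)\le w(t,y_1)^+\qquad\text{whenever }y_1\le y_2 .
\end{equation}

We have $e=-h_+\I(y<c_+)-h_-\I(y\le c_-)$. Hence $e\le0$ above $\gamma$, and $e-h_+\I(y\ge c_+)$ is non-increasing in $y$. The latter property gives $w(t,y_2)-w(t,y_1)\le R_+(t,y_2)$, and $e\le h_+^-+h_-^-$ gives $w\le R_-$. Therefore
\begin{equation}\label{eq:rise}
w(t,y_2)-w(t,y_1)^+\le\min(R_+,R_-)(t,y_2).
\end{equation}
The right side tends to zero as $|y_2|\to\infty$, locally uniformly in $t$. It is also at most $\max(R_+,R_-)(t,0)$, which tends to zero as $t\uparrow T$. Furthermore $U>0$, so $w>0$ on $\{y\le\gamma(t)\}$, and $w\ge-F_+\to\infty$ as $y\to-\infty$, locally uniformly in $t$.

Suppose that \eqref{eq:mono} fails by $4\epsilon>0$ at some time $t_0$. Choose $t_1\in(t_0,T)$ at which the right side of \eqref{eq:rise} is everywhere below $\epsilon$. Choose $\eta\in(0,\epsilon/2)$ such that
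\begin{equation}\label{eq:eta}
w>2\eta\quad\text{on }\{t_0\le t\le t_1,\ y\le\gamma(t)\}.
\end{equation}
Let $\chi$ be a convex $C^2$ function that is constant on $(-\infty,\eta]$ and has $\chi(x)=x$ for $x\ge2\eta$. Then $0\le\chi'\le1$ and $x^+\le\chi(x)\le x^++2\eta$. With $\epsilon'=\epsilon/(t_1-t_0)$, consider
\[
\Psi(t,y_1,y_2)=w(t,y_2)-\chi(w(t,y_1))-\epsilon'(t_1-t),\qquad t_0\le t\le t_1,\quad y_1\le y_2 .
\]
Its supremum exceeds $2\epsilon$. By the bounds above, the supremum is attained at a point $(t^*,y_1,y_2)$ with $t^*<t_1$. We may choose $y_1$ to minimise $w(t^*,\cdot)$ on $(-\infty,y_2]$. Since $\Psi>0$ there, we have $y_1<y_2$, and hence $w_y(t^*,y_1)=0$.

Let $\psi(t,z)=\Psi(t,y_1+z,y_2+z)$, and write $e_j=e(t,y_j+z)$ and $w_1=w(t,y_1+z)$. Almost everywhere,
\[
(\partial_t+\tfrac12\partial_{zz})\psi=\chi'(w_1)e_1-e_2-\tfrac12\chi''(w_1)\,w_y(t,y_1+z)^2+\epsilon' .
\]
We claim that $\chi'(w_1)e_1\ge e_2$ almost everywhere on a small rectangle $[t^*,t^*+d]\times[-d,d]$.
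\begin{itemize}
\item Suppose $w(t^*,y_1)<\eta$. Then $\chi'(w_1)=0$ on such a rectangle. By \eqref{eq:eta} both points lie above $\gamma$, so $e_2\le0$.
\item Suppose $w(t^*,y_1)\ge\eta$. Then $w>0$ near the whole segment $\{t^*\}\times[y_1,y_2]$. For almost every $t$ we have $w(t,c_+(t))=0$, so $c_+(t)\notin[y_1+z,y_2+z]$, and therefore $e_1\ge e_2$. This proves the claim where $\chi'(w_1)=1$. Elsewhere $w_1<2\eta$, so $e_1\le0$ by \eqref{eq:eta}, and $\chi'(w_1)e_1\ge e_1\ge e_2$.
\end{itemize}
Since $w_y$ is continuous and vanishes at $(t^*,y_1)$, it follows that $(\partial_t+\frac12\partial_{zz})\psi\ge\epsilon'/2$ almost everywhere on a small rectangle. By It\^o's formula, the mean of $\psi$ at the exit from the rectangle exceeds $\psi(t^*,0)$. This contradicts maximality and proves \eqref{eq:mono}.

\step{Step 2 ($U\le V$):}
Let $\Delta=U-V=\PP(f^c-f)$, which vanishes from time $T$ on. Apply \eqref{eq:markov} at the first time that $\Delta\le0$. By Step 1, $f^c(u,S_u)=0$ for almost all earlier $u$. Since $f\ge0$, we get $\Delta\le0$.

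\step{Step 3 ($c_+\le b_+$ and $c_-\ge b_-$ almost everywhere):}
Suppose that $E=\{t:c_+(t)>b_+(t)\}$ has positive measure. Choose $t\in E$ at which \eqref{eq:IE} holds and such that $E\cap(t,T)$ has positive measure. Then $\Delta(t,c_+(t))=0$. With $\rho=\inf\{u\ge t:S_u\le b_+(u)\}\wedge T$, equation \eqref{eq:markov} and Step 2 give
\[
\E_{(t,c_+(t))}\int_t^\rho h_+(u,S_u)\,\I(S_u<c_+(u))\dd u\le0 .
\]
Before $\rho$ we have $h_+>0$, by \eqref{eq:order}. If $u\in E\cap(t,T)$ is a continuity point of $b_+$, some continuous path from $(t,c_+(t))$ ends in $(b_+(u),c_+(u))$ and keeps a positive distance above $b_+$. Hence $\{u<\rho,\ S_u<c_+(u)\}$ has positive probability for almost every such $u$. This is a contradiction. The lower boundary is treated by reflection.

\step{Step 4 ($c=b$):}
By Step 3, $f^c\ge f$ almost everywhere. Since $\PP(f^c-f)\le0$, the two functions agree almost everywhere. As $h_+>0$ above $c_+$ and $h_-<0$ below $c_-$, this means that $c=b$ almost everywhere. In case (a), right-continuity gives equality everywhere. \qed

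\section{Proof of Theorem \ref{th:analytic}}\label{app:analytic}

We work with the remaining time $s=1-t$. Put
\[
H(s,y)=h(1-s,\gamma(1)+y),\qquad \beta_\pm(s)=b_\pm(1-s)-\gamma(1),\qquad g_\pm(x)=\beta_\pm(x^2)/x .
\]
The function $H$ is holomorphic for $\operatorname{Re}s<1$, with $H_s=\frac12H_{yy}$ and $H(0,0)=0$. On $[0,1)\times\R$ we have $H_y\ge c>0$, where $c$ is the smaller of the $\nu$-integrals of $\mu^2e^{-\mu^2/2}$ over the two half-lines. By Brownian scaling, replacing $H$ by
\[
H^\lambda(s,y)=H(\lambda^2s,\lambda y)/\lambda
\]
replaces the boundaries by $\beta_\pm^\lambda(s)=\sqrt s\,g_\pm(\lambda\sqrt s)$. The function $H^\lambda$ is jointly analytic also at $\lambda=0$, where it equals $H_y(0,0)y$. Fix $\lambda_1<1$. Constants $C$ may depend on $\nu$, $q$ and $\lambda_1$.

\step{Step 1 ($g=(g_-,g_+)$ is Lipschitz on $(0,\lambda_1]$):}
Since $a_+h+ah^-$ is a non-negative submartingale along $S$, we have $w_+(u,y)\le a(1-u)\E_{(u,y)}[h^-(1,S_1)]$. For small $s$, $u\ge1-s$ and $y\ge\gamma(1)$, this is at most $Cs^{3/2}$, and also $|\gamma(u)-\gamma(1)|\le\sqrt s$. Apply Lemma \ref{lem:barrier} with $t'=1$, $d=K\sqrt s$, $y=\gamma(1)+3d$ and $2m=a_+cd$. For a large constant $K$ it gives $\beta_+(s)\le3K\sqrt s$. Together with reflection and the continuity of $b$, this shows that $|g_\pm|\le K_1$ on $(0,\lambda_1]$ for some $K_1$.

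Dynkin's formula gives
\[
w_+(t,y)=\sup_{t\le\rho\le1}\E_{(t,y)}\Big[-a_+\int_t^\rho h(u,S_u)\dd u+a(1-\rho)h^-(\rho,S_\rho)\Big],
\]
and the expression in brackets is non-increasing in the function $h$. Let $\lambda,\lambda'\in(0,\lambda_1]$. On $[0,1]\times[-K_1,K_1]$ we have $|H^\lambda-H^{\lambda'}|\le C|\lambda-\lambda'|$, and therefore
\[
H^{\lambda'}(s,y-\epsilon)\le H^\lambda(s,y),\qquad \epsilon=C|\lambda-\lambda'|/c .
\]
Start the $H^\lambda$-problem at $s=1$ and $y\in(g_-(\lambda),g_+(\lambda))$. The optimally stopped path stays in $[-K_1,K_1]$. Using the same stopping time in the $H^{\lambda'}$-problem, for the path shifted down by $\epsilon$, shows that $w_+$ of that problem is positive at $y-\epsilon$. Hence $g_+(\lambda)\le g_+(\lambda')+\epsilon$. Exchanging $\lambda$ and $\lambda'$, and reflecting, proves the claim.

\step{Step 2 (the limits $\alpha_\pm=g_\pm(0+)$):}
Let $p(s,y)=\phi(y/\sqrt s)/\sqrt s$ and
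\[
I[H,\beta](s,y)=\int_0^s\Big(a_+\int_{\beta_+(\sigma)}^\infty-\,a_-\int_{-\infty}^{\beta_-(\sigma)}\Big)p(s-\sigma,y-z)H(\sigma,z)\dd z\dd\sigma .
\]
By \eqref{eq:rep} and scaling, for $\lambda^2s<1$,
\begin{equation}\label{eq:outside}
I[H^\lambda,\beta^\lambda](s,y)=\pm a_\pm sH^\lambda(s,y)\qquad\text{if }\pm y\ge\pm\beta^\lambda_\pm(s).
\end{equation}
Here and in Step 3, \eqref{eq:int} provides the domination needed to take limits and derivatives under the integrals.

Let $\lambda\downarrow0$. The function $V^0=I[y,\alpha\sqrt{\cdot}\,]$ then equals $\pm a_\pm sy$ for $\pm y\ge\pm\alpha_\pm\sqrt s$. From $b_-<\gamma<b_+$ we get $\alpha_-\le0\le\alpha_+$. Thus $V^0>0$, which forces $\alpha_\pm\ne0$. By scaling and (F2), $V^0=s^{3/2}v(y/\sqrt s)$, where $v$ is $C^1$ and solves $v''+zv'=3v$ on $(\alpha_-,\alpha_+)$. On that interval,
\[
3v(z)=(c_1+c_2\Phi(z))(z^3+3z)+c_2(z^2+2)\phi(z).
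\]
The conditions $v=\pm a_\pm z$ and $v'=\pm a_\pm$ at $z=\alpha_\pm$ are equivalent to
\[
c_2\phi(\alpha_\pm)=a_\pm|\alpha_\pm|^3,\qquad c_1+c_2\Phi(\alpha_\pm)=\pm a_\pm(1-\alpha_\pm^2).
\]
Eliminating $c_1$ gives \eqref{eq:alpha}. Both $|\alpha_\pm|$ increase with $c_2$. So $c_2(\Phi(\alpha_+)-\Phi(\alpha_-))$ increases while the last numerator in \eqref{eq:alpha} decreases, and the solution is unique.

\step{Step 3 (an equation for $g'$):}
Fix $s<1$ and $y$ with $\pm y>\pm\beta_\pm(s)$, and differentiate \eqref{eq:outside} at $\lambda=1$. The derivative of $H^\lambda$ is $\dot H=2sH_s+yH_y-H$, which solves the heat equation. The derivative of $\beta_j^\lambda(\sigma)$ is $\dot\beta_j(\sigma)=\sigma g_j'(\sqrt\sigma)$ for almost every $\sigma$. We obtain
\begin{equation}\label{eq:diff}
\sum_{j=\pm}a_j\int_0^sH\dot\beta_j\,p\dd\sigma=I[\dot H,\beta](s,y)\mp a_\pm s\dot H(s,y).
\end{equation}
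In integrals along the $j$th boundary, $H$ and $\dot H$ are evaluated at $(\sigma,\beta_j(\sigma))$, and $p$ at $(s-\sigma,y-\beta_j(\sigma))$.

Let $J_+(\sigma)=\int_{\beta_+}^\infty p\dot H\dd z$ and $J_-(\sigma)=-\int_{-\infty}^{\beta_-}p\dot H\dd z$ be the inner integrals in $I[\dot H,\beta]$. The heat equation gives
\[
-J_j'=(\beta_j'\dot H+\tfrac12\dot H_y)p+\tfrac12\dot Hp_y .
\]
Also $J_\pm(s-)=\pm\dot H(s,y)$ and $J_\mp(s-)=0$. After an integration by parts, the right side of \eqref{eq:diff} is therefore $-\sum_ja_j\int_0^s\sigma J_j'\dd\sigma$. Now differentiate in $y$, substitute $\frac12p_{yy}=-\frac{\mathrm d}{\mathrm d\sigma}p-\beta_j'p_y$, and integrate by parts once more. The result is
\[
\sum_ja_j\int_0^s(\omega_jp_y-\vartheta_jp)\dd\sigma=0,\qquad
\omega_j=H\dot\beta_j-\tfrac12\sigma\dot H_y,\quad
\vartheta_j=\frac{\mathrm d}{\mathrm d\sigma}\big[\sigma\dot H(\sigma,\beta_j(\sigma))\big].
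\]
The functions $\omega_j$ and $\vartheta_j$ are bounded on $(0,s)$ by Step 1.

Take $y=\beta_\pm(s)\pm\epsilon$ and let $\epsilon\downarrow0$. Since $\beta_\pm$ is Lipschitz near $s$, the kernel $p_y$ along this boundary differs from $p_y(s-\sigma,\pm\epsilon)$ by $O((s-\sigma)^{-1/2})$, uniformly in $\epsilon$. Moreover $|p_y(\cdot,\epsilon)|$ is the first-passage density of the level $\epsilon$, an approximate identity with an integrable decreasing majorant. So at Lebesgue points $s$ of $\omega_\pm$,
\begin{equation}\label{eq:volterra}
\pm a_\pm\omega_\pm(s)=\sum_ja_j\int_0^s(\omega_jp_y-\vartheta_jp)\big|_{y=\beta_\pm(s)}\dd\sigma .
\end{equation}

Let $k(x,z)=H(x^2,xz)/x$, which is holomorphic for $\operatorname{Re}x^2<1$. Then $\dot H(x^2,xz)=x^2k_x(x,z)$. Evaluating $k$ at $(x,g_j(x))$, we have
\[
\omega_j(x^2)=x^3\big(kg_j'-\tfrac12k_{xz}\big),\qquad
\vartheta_j(x^2)=x^2\big(2k_x+\tfrac x2(k_{xx}+k_{xz}g_j')\big).
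\]
For $x\in\C$ and $\psi\in L^\infty([0,1];\C^2)$ define
\begin{align*}
Z_j(\theta)&=\alpha_j+x\int_0^\theta\psi_j, & Y_{lj}(\theta)&=Z_l(1)-\theta Z_j(\theta),\\
\Omega_j(\theta)&=k\psi_j(\theta)-\tfrac12k_{xz}, &
\Theta_j(\theta)&=2k_x+\tfrac{x\theta}2\big(k_{xx}+k_{xz}\psi_j(\theta)\big),
\end{align*}
where $k$ and its derivatives are evaluated at $(x\theta,Z_j(\theta))$. With $p$ and $p_y$ evaluated at $(1-\theta^2,Y_{\pm j}(\theta))$, put
\[
\FF_\pm(x,\psi)=\frac1{k(x,Z_\pm(1))}\Big\{\tfrac12k_{xz}(x,Z_\pm(1))
\pm\frac2{a_\pm}\sum_ja_j\int_0^1\big(\theta^4\Omega_jp_y-\theta^3\Theta_jp\big)\dd\theta\Big\}.
\]
The substitution $s=x^2$, $\sigma=x^2\theta^2$ turns \eqref{eq:volterra} into
\begin{equation}\label{eq:fix}
g'(x)=\FF\big(x,g'(x\,\cdot)\big)\qquad\text{for almost every }x\in(0,\lambda_1).
\end{equation}
The denominator $k(x,g_\pm(x))$ does not vanish on $[0,\lambda_1]$, by \eqref{eq:order} and Step 2.

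\step{Step 4 ($\FF$ is holomorphic):}
Give $\C^2$ the norm $|\eta|=\max_ja_j|\alpha_j\eta_j|$. Let $K_2$ exceed the Lipschitz constant of $g$ on $[0,\lambda_1]$. For $x_0\in[0,\lambda_1]$ consider the open set
\[
\mathcal D(x_0)=\Big\{(x,\psi):\ |x-x_0|<\epsilon,\ \|\psi\|_\infty<K_2,\ \sup_\theta|Z(\theta)-g(x_0\theta)|<\epsilon\Big\}.
\]
For small $\epsilon$, the following bounds hold on these sets uniformly in $x_0$. The derivatives of $k$ that occur, and $1/k(x,Z_\pm(1))$, are bounded. For $l\ne j$ and $\theta$ near $1$, $\operatorname{Re}Y_{lj}^2$ is bounded below by a positive constant, because $g_+-g_-$ is. Hence $p$, $p_y$ and $p_{yy}$ are bounded on $0\le\theta<1$ when $l\ne j$. For $l=j$,
\[
Y_{jj}(\theta)=(1-\theta)Z_j(1)+\theta x\int_\theta^1\psi_j=O(1-\theta).
\]
So in this case $p$ and $p_y$ are $O((1-\theta)^{-1/2})$, and $p_{yy}$ is $O((1-\theta)^{-3/2})$.

It follows that $\FF$ is bounded and holomorphic on the union of the sets $\mathcal D(x_0)$. The derivative of $Y_{jj}$ with respect to $\psi$ in the direction $\eta$ is at most $C\{(1-\theta)\int_0^1|\eta|+\int_\theta^1|\eta|\}$ in modulus. Fubini's theorem then gives
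\begin{equation}\label{eq:kernel}
|\partial_\psi\FF(x,\psi)\eta|\le C\int_0^1(1-\theta)^{-1/2}|\eta(\theta)|\dd\theta .
\end{equation}

\step{Step 5 (contraction at $x=0$):}
The map $\FF(0,\cdot)$ is affine. Its linear part $\mathcal T$ is given by
\[
a_l|\alpha_l|(\mathcal T\eta)_l=2\sum_ja_j\alpha_j\int_0^1\theta^4p_y(1-\theta^2,\alpha_l-\theta\alpha_j)\,\eta_j(\theta)\dd\theta .
\]
Put $\zeta=(\alpha_l-\theta\alpha_j)/\sqrt{1-\theta^2}$. Then
\[
|p_y|=\frac{|\alpha_l-\theta\alpha_j|}{(1-\theta^2)^{3/2}}\,\phi(\zeta),\qquad
\zeta'=\frac{\theta\alpha_l-\alpha_j}{(1-\theta^2)^{3/2}} .
\]
Since $\alpha_-<0<\alpha_+$, we have $\theta|p_y|\le\phi(\zeta)|\zeta'|$ for both values of $j$. As $\theta$ runs from $0$ to $1$, $|\zeta|$ moves monotonically from $|\alpha_l|$ to $0$ if $j=l$, and from $|\alpha_l|$ to $\infty$ if $j\ne l$. Hence
\[
\|\mathcal T\|\le\max_l\,2\sum_j\int_0^1\theta^4|p_y|\dd\theta<2\int_0^\infty\phi(\zeta)\dd\zeta=1 .
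\]
By the Schwarz lemma, $\FF(x,\psi)=\FF(0,\psi)+O(x)$ and $\partial_\psi\FF(x,\psi)=\mathcal T+O(x)$ as $x\to0$, uniformly for $\|\psi\|_\infty<K_2$.

\step{Step 6 (analyticity):}
The map $x\mapsto g'(x\,\cdot)$ is bounded in $L^\infty$ and continuous in $L^1$ for $x>0$. By \eqref{eq:kernel}, the right side of \eqref{eq:fix} is continuous for $x>0$, and hence so is $g'$. Let $\psi^0$ be the constant vector with $\psi^0=\FF(0,\psi^0)$. By Step 5,
\[
\limsup_{x\downarrow0}|g'(x)-\psi^0|\le\|\mathcal T\|\limsup_{x\downarrow0}|g'(x)-\psi^0| .
\]
So $g'$ is continuous on $[0,\lambda_1)$, and \eqref{eq:fix} holds at every point of that interval.

On $X=C([0,1];\C^2)$ define $\mathcal G(\lambda,\psi)(x)=\psi(x)-\FF(\lambda x,\psi(x\,\cdot))$. The curve $\psi_\lambda=g'(\lambda\,\cdot)$, $0\le\lambda<\lambda_1$, is continuous in $X$ and satisfies $\mathcal G(\lambda,\psi_\lambda)=0$. Near each point $(\lambda_0,\psi_{\lambda_0})$, the map $\mathcal G$ is bounded and its point evaluations are holomorphic, so it is holomorphic from $\C\times X$ to $X$.

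Write its derivative in $\psi$ at this point as $\mathrm{id}-\mathcal K$, and use the equivalent norm $\|\eta\|_L=\sup_xe^{-Lx}|\eta(x)|$. By Step 5 there are $x_1>0$ and $\varrho<1$, independent of $L$, such that $e^{-Lx}|\mathcal K\eta(x)|\le\varrho\|\eta\|_L$ for $x\le x_1$. For $x\ge x_1$, \eqref{eq:kernel} gives
\[
e^{-Lx}|\mathcal K\eta(x)|\le C\|\eta\|_L\int_0^1(1-\theta)^{-1/2}e^{-Lx_1(1-\theta)}\dd\theta\le\varrho\|\eta\|_L
\]
when $L$ is large. Thus $\mathrm{id}-\mathcal K$ is invertible. By the holomorphic implicit function theorem, the zeros of $\mathcal G$ near $(\lambda_0,\psi_{\lambda_0})$ form the graph of a holomorphic function of $\lambda$. By continuity, this function equals $\psi_\lambda$ for real $\lambda\ge0$ near $\lambda_0$. So $g'(\lambda)=\psi_\lambda(1)$ extends holomorphically to a disc around every $\lambda_0\in[0,\lambda_1)$, including $\lambda_0=0$. Since $\lambda_1<1$ was arbitrary, the theorem follows. \qed

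\section{Proof of Theorem \ref{th:level}}\label{app:level}

We treat the upper boundary. Let $r=t/n$, fix $\theta>0$, and define $z$ by setting $1-\Phi(z)$ equal to $\theta$ times the right side of \eqref{eq:level}. Then $z^2\sim2\ln(1/r)=o(t)$. It suffices to show that, eventually, $w_+(t,z\sqrt t)=0$ if $\theta<1$ and $w_+(t,z\sqrt t)>0$ if $\theta>1$.

\step{Step 1 (the posterior weights):}
Measure time in units of $t$. The drift becomes $\delta=\mu\sqrt t$ and the remaining horizon becomes $s=(M/r-1)^+$. By \eqref{eq:w}, $w_+(t,z\sqrt t)$ is a positive multiple of the supremum over rules of
\[
\Lambda=\int_{\delta<0}\E^\delta[Q]\dd W-\int_{\delta>0}\E^\delta[Q]\dd W,\qquad
\mathrm dW=t^{(1+\kappa)/2}|\delta|e^{\delta z-\delta^2/2}\dd\Pi .
\]
Put
\[
k_+=\frac{\bar a_+\pi_+z^{1+\kappa}}{\phi(z)},\qquad k_-=\frac{2\bar m_-\pi_-\Gamma(2+\kappa)}{rz^{2+\kappa}} .
\]
The choice of $z$ gives $2\theta k_+\sim z^2k_-$.

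Decrease $\mu_0$ so that $\pi(\mu)\le C|\mu|^\kappa$ for $0<|\mu|<\mu_0$, and let $W_0$ be the restriction of $W$ to this set. For $|\mu|\ge\mu_0$ we eventually have $|\delta|\ge4z$. By \eqref{eq:int}, this region contributes $O(r^{-1}e^{-\mu_0^2t/8})=o(k_-)$ to $\int a(M/r)(1+\delta^2)\dd W$. Fix $\epsilon\in(0,1/4)$. The following facts come from \eqref{eq:local} and dominated convergence, after the substitutions $\delta=z+u$, $\delta=-u/z$ and $\delta=uz^{-3/2}$ respectively.
\begin{itemize}
\item[(i)] On $\{\delta>0\}$, the measure $a_+W_0$ has mass $(1+o(1))k_+$. The part with $|\delta-z|>\epsilon z$ is $O(k_+e^{-\epsilon^2z^2/3})$. The part with $M<2r$ is $O(r^{\epsilon_0}k_+)$, by Markov's inequality.
\item[(ii)] On $\{\delta<0\}$, the measure $a(M/r)W_0$ has mass $(1+o(1))k_-$. Under its normalisation, $z|\delta|$ has bounded second moment and converges in law to a gamma variable of shape $2+\kappa$. The mass of $aW_0$ on $\{\delta<0\}$ is $O(rk_-)$.
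\item[(iii)] $\int_{\delta>0}a(M/r)e^{-\delta^2z^3/2}\dd W_0=O(r^{-1}z^{-3(2+\kappa)/2})=o(k_-)$.
\end{itemize}

\step{Step 2 (stopping is optimal if $\theta<1$):}
For every stopping time $X\le1$ and all drifts $\delta\ne\delta'$,
\begin{equation}\label{eq:info}
\E^{\delta'}[X]\le K^2\,\E^\delta[X],\qquad K=1+|\delta-\delta'|/\sqrt2 .
\end{equation}
To see this, let $L$ be the likelihood ratio of $\delta'$ to $\delta$ at time $X$. Wald's identity gives $\E^\delta[L-1-\ln L]=(K-1)^2\E^\delta[X]$. From $\ln L\le\ln K+L/K-1$ and $\ln K\le K-1$ we get $L-1-\ln L\ge(1-1/K)(L-K)^+$. Hence
\[
XL\le KX+(L-K)^+\le KX+\frac K{K-1}(L-1-\ln L),
\]
and taking expectations proves \eqref{eq:info}.

Given a rule, let $X=\tau\wedge1$ if $D=1$ and $X=1$ otherwise. This is a stopping time, and
\[
a_+X\,\I(M\ge2r)\le Q\le a(M/r)X .
\]
Let $x_*$ be the infimum of $\E^\delta[X]$ over $0<\delta\le(1+\epsilon)z$. By (i), the second integral in $\Lambda$ is at least $(1-o(1))k_+x_*$. By \eqref{eq:info} and (ii), the first is at most
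\[
x_*\int_{\delta<0}\frac{aM}r\Big(1+\frac{(1+\epsilon)z+|\delta|}{\sqrt2}\Big)^2\dd W
=\big(\theta(1+\epsilon)^2+o(1)\big)k_+x_* .
\]
The error terms do not depend on the rule. Choose $\epsilon$ with $\theta(1+\epsilon)^2<1$. Then eventually $\Lambda\le0$ for all rules.

\step{Step 3 (stopping with $A$ is not optimal if $\theta>1$):}
Consider the following rule. Select $A$ as soon as the increment of $S$ reaches the line $\epsilon/z+zu/2$ at a time $u\le1$. If this does not happen, observe for a further time $z^3$ and decide by the sign of the increment over this second stage.

For $\delta<0$, the line is never reached with probability at least $1-e^{-\epsilon}$. So $B$ is selected with probability at least $(1-e^{-\epsilon})\Phi(|\delta|z^{3/2})$. Since $Q\ge a(M/r-2-z^3)\I(D=-1)$ and $rz^3\to0$, (ii) shows that the first integral in $\Lambda$ is at least $(1-e^{-\epsilon}-o(1))k_-$.

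For $\delta>0$, the region $\mu\ge\mu_0$ contributes $o(k_-)$, because $Q\le aM/r$. Elsewhere we use $Q\le a_+\tau+a(M/r)\I(D=-1)$. The probability of selecting $B$ is at most $e^{-\delta^2z^3/2}$, so the last term contributes $o(k_-)$ by (iii). Always $\tau\le1+z^3$, and for $\delta\ge(1-\epsilon)z$,
\[
\E^\delta[\tau]\le\frac{\epsilon/z}{\delta-z/2}+z^3\Phi(\epsilon/z-z/4)\le\frac{2\epsilon+o(1)}{(1-2\epsilon)z^2}.
\]
Using (i) and $2\theta k_+\sim z^2k_-$, we conclude that
\[
\frac\Lambda{k_-}\ge1-e^{-\epsilon}-\frac\epsilon{\theta(1-2\epsilon)}-o(1).
\]
For $\theta>1$ and small $\epsilon$, this is eventually positive. \qed

\begin{thebibliography}{99}\small
\bibitem{Ang} S.~B. Angenent (1990). Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115, 91--107.
\bibitem{An} F.~J. Anscombe (1963). Sequential medical trials. \emph{J. Amer. Statist. Assoc.} 58, 365--383.
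\bibitem{Ca} L.~A. Caffarelli (1977). The regularity of free boundaries in higher dimensions. \emph{Acta Math.} 139, 155--184.
\bibitem{CE} S. Campbell and K.~K. Engelund (2026). When should one stop the most exciting game? Sequential inference for win-martingales. arXiv:2608.12291.
\bibitem{CP} H. Chernoff and A.~J. Petkau (1981). Sequential medical trials involving paired data. \emph{Biometrika} 68, 119--132.
\bibitem{CR} H. Chernoff and S.~N. Ray (1965). A Bayes sequential sampling inspection plan. \emph{Ann. Math. Statist.} 36, 1387--1407.
\bibitem{CF} S. Christensen and S. Fischer (2023). A new integral equation for Brownian stopping problems with finite time horizon. arXiv:2110.02655.
\bibitem{DA} T. De Angelis (2015). A note on the continuity of free boundaries in finite-horizon optimal stopping problems for one-dimensional diffusions. \emph{SIAM J. Control Optim.} 53, 167--184.
\bibitem{DL} T. De Angelis and D. Lamberton (2024). A probabilistic approach to continuous differentiability of optimal stopping boundaries. arXiv:2405.16636.
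\bibitem{DS} T. De Angelis and G. Stabile (2019). On Lipschitz continuous optimal stopping boundaries. \emph{SIAM J. Control Optim.} 57, 402--436.
\bibitem{EV} E. Ekstr\"om and J. Vaicenavicius (2015). Bayesian sequential testing of the drift of a Brownian motion. \emph{ESAIM Probab. Stat.} 19, 626--648.
\bibitem{EK} N. El Karoui (1981). Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Math.} 876, Springer, 73--238.
\bibitem{Fr64} A. Friedman (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.
\bibitem{Fr76} A. Friedman (1976). Analyticity of the free boundary for the Stefan problem. \emph{Arch. Rational Mech. Anal.} 61, 97--125.
\bibitem{JLL} P. Jaillet, D. Lamberton and B. Lapeyre (1990). Variational inequalities and the pricing of American options. \emph{Acta Appl. Math.} 21, 263--289.
\bibitem{JC} S. Jobj\"ornsson and S. Christensen (2018). Anscombe's model for sequential clinical trials revisited. \emph{Sequential Analysis} 37. Numbering refers to arXiv:1712.05547.
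\bibitem{Kr} N.~V. Krylov (1980). \emph{Controlled Diffusion Processes}. Springer.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc.
\bibitem{LLRS} T.~L. Lai, B. Levin, H. Robbins and D. Siegmund (1980). Sequential medical trials. \emph{Proc. Natl. Acad. Sci. USA} 77, 3135--3138.
\bibitem{PP} J.~L. Pedersen and G. Peskir (2002). On nonlinear integral equations arising in problems of optimal stopping. In \emph{Proc. Functional Analysis VII}, 159--175.
\bibitem{Pe} G. Peskir (2005). On the American option problem. \emph{Math. Finance} 15, 169--181.
\bibitem{Wa} A. Wald (1945). Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.} 16, 117--186.
\end{thebibliography}

\end{document}
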